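\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Id}{\mathit{Id}}

\title{\bf Unbiased estimation on SO(3) at one quarter of the\\ intrinsic Cram\'er-Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intrinsic Cram\'er-Rao bound on $SO(3)$ says that the error covariance $P$ of an unbiased estimator is at least the inverse Fisher information, up to curvature terms that are negligible when $P$ is small. We show that this can fail at leading order, because the logarithm jumps at half-turns, and we quantify the failure. Consider models whose information is at most $J$ at every attitude, and estimators that are unbiased at every attitude. For $J=nJ_0$ and $n\to\infty$ we construct models with smooth positive densities in which $P\sim J^{-1}/4$ at a prescribed attitude. Conversely $\Tr P\ge(1/4-o(1))\|J^{-1}\|$ as $J^{-1}\to0$, and this constant is optimal. About a single axis $v$ the discrepancy is unbounded: for $J=nJ_0$ with $n$ large, and among estimators with small $\Tr P$, the least variance is $(\|J\|\,v^TJv)^{-1/2}$ up to universal constants, in place of $v^TJ^{-1}v$. An unbounded discrepancy also occurs, at any prescribed attitude, in Wahba's problem and in attitude filtering with suitable isotropic non-Gaussian noises.
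\end{abstract}

\section{Introduction}

This note is about the accuracy with which a rotation $R$ can be estimated without bias, the error of an estimator $\hat R$ being the vector $\xi=\log(R\hat R^T)$. Bonnabel and Barrau \cite{BB} bound the covariance $P$ of this error from below by the inverse of the intrinsic Fisher information $J$, corrected by curvature terms of relative size $\Tr P$. Their formula agrees with Smith's bound on manifolds \cite{Smith}; see also \cite{Hendriks,OC,BB2,BSAB}. Later versions on Lie groups avoid truncating the curvature expansion \cite{Labsir,KC}.

The derivation in \cite{BB}, which its authors describe as formal, differentiates the logarithm under the integral sign. Now the logarithm is discontinuous at the half-turns, which form the cut locus of the identity. It is known that this produces an extra term. On the circle the term enters the periodic Cram\'er-Rao bound of Routtenberg and Tabrikian \cite{RT} and the central limit theorem of Hotz and Huckemann \cite{HH}. For recent limit theorems that cover $SO(3)$, see \cite{QYY}. The term depends on the density of the error at the cut locus, and hence on the estimator. This leaves open whether it can matter when $P$ is small, and what can be guaranteed in terms of $J$ alone.

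We answer both questions in Section \ref{sec:bound}, for models whose information is everywhere at most a large matrix $J$ and for estimators that are everywhere unbiased. The covariance at a given attitude can be asymptotically $J^{-1}/4$, and $1/4$ is the best constant in a lower bound for $\Tr P$ by $\|J^{-1}\|$. When $\Tr P$ is small and $J$ grows with a fixed shape, the least variance about an axis $v$ is of order $(\|J\|\,v^TJv)^{-1/2}$. Along a principal axis this is the geometric mean of the usual bound and the bound for the \emph{best} observed axis. Thus precise knowledge of the tilt can lower the variance of the heading, even though $J$ is diagonal.

The estimators are constructed in Section \ref{sec:examples}. One of them uses only vector measurements with isotropic non-Gaussian noises. In Section \ref{sec:filter} we deduce that, for such noises, the matrix $J^{-1}$ returned by the Invariant Extended Kalman Filter (IEKF) need not be a lower bound within any constant factor. Like Hodges' superefficient estimator, our estimators gain at a prescribed point. Unlike it they are exactly unbiased, which on a vector space would forbid any gain.

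\section{What the Fisher information guarantees on SO(3)}\label{sec:bound}

\subsection{The intrinsic Cram\'er-Rao bound}

We identify $\mathfrak{so}(3)$ with $\RR^3$, so that $\exp(\xi)$ is the rotation of angle $|\xi|$ about $\xi$. The logarithm takes values in the ball $|\xi|\le\pi$, with any measurable choice of sign at half-turns. We write $(a)_\times$ for the matrix of $u\mapsto a\times u$, and $\|\cdot\|$ for the operator norm.

A \emph{model} is a family of densities $p(X\mid R)$ such that $R\mapsto\sqrt{p(\cdot\mid R)}$ is $C^1$ with values in $L^2$. Its information matrix is given by
\[
w^TJ(R)w=4\int\Big(\frac{d}{dt}\Big|_{t=0}\sqrt{p(X\mid\exp(tw)R)}\Big)^2dX .
\]
Estimators may be randomized, the random seed being included in $X$. An estimator is \emph{unbiased} if $\E_R\log(R\hat R^T)=0$ for every $R\in SO(3)$. Its covariance is $P(R)=\E_R(\xi\xi^T)$. The inequality obtained in \cite{BB} is
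\begin{equation}\label{eq:icrb}
P\succeq D\,J(R)^{-1}D^T,\qquad D=I_3-\tfrac1{12}\big(\Tr(P)I_3-P\big),
\end{equation}
where terms of order $\E_R|\xi|^3$ have been dropped from $D$.

\subsection{Bounds that account for the cut locus}

\subsubsection{Preliminaries}

\begin{dfn}
Let $J\succ0$. A model together with an unbiased estimator \emph{belongs to $\mathcal C(J)$} if $J(R)\preceq J$ for all $R$. It is a \emph{smooth example for $J$} if moreover $X\in SO(3)$, $\hat R=X$, the density is $C^\infty$ and positive on $SO(3)\times SO(3)$, and $J(R)\prec J$ for all $R$.
\end{dfn}

The information is constant in the applications of \cite{BB}, so these are covered by $\mathcal C(J)$. Multiplying $R$ and $\hat R$ on the right by a fixed rotation changes neither the error nor the class. We may therefore study the covariance at $R=\Id$. We write
\[
P=P(\Id),\qquad \E=\E_{\Id},\qquad T=\Tr P,\qquad \delta=\|J^{-1}\|.
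\]

\subsubsection{Main results}

\begin{thm}\label{thm:lower}
Let $\delta\le1$. In $\mathcal C(J)$, for every unit vector $v$ and every $\lambda>1$,
\begin{equation}\label{eq:master}
v^TJ^{-1}v\le(1+\delta)\,\E\Big(\frac{\lambda^2c}{\lambda-c}\,|\xi|^2\Big)+6\delta\big(\sqrt T+2\sqrt\delta\big),
\qquad c=\frac{|v\cdot\xi|}{|\xi|},
\end{equation}
with $c=0$ if $\xi=0$. In particular
\begin{equation}\label{eq:trace}
\Tr P\ge\big(1-55\sqrt\delta\big)\max\Big\{\frac{\|J^{-1}\|}{4},\ \frac{\Tr J^{-1}}{4.38}\Big\}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:quarter}
Let $J_0\succ0$. For all large $n$ there are smooth examples for $nJ_0$ whose covariances satisfy
\[
nP_n(\Id)\to\tfrac14J_0^{-1},\qquad \sup_R\Tr P_n(R)\to0 .
\]
\end{thm}

The choice $J_0=\operatorname{diag}(1,K,K)$ with $K$ large shows that the constant $4$ in \eqref{eq:trace} is optimal. For every $J_0$, the mean square error can asymptotically be $4$ times smaller than $\Tr J^{-1}$, and it cannot be more than $4.38$ times smaller. Individual variances behave quite differently.

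\begin{thm}\label{thm:axis}
Let $v$ be a unit vector.

(a) In $\mathcal C(J)$, if $\delta\le1$ and $\Tr P\le10^{-4}$, then
\[
v^TPv\ge\frac1{400}\,\big(\|J\|\,v^TJv\big)^{-1/2}.
\]

(b) There is a universal constant $C$ such that, for every $J_0\succ0$ and all large $n$, there are smooth examples for $J=nJ_0$ with $\Tr P=O(1/n)$ and
\[
v^TPv\le C\,\big(\|J\|\,v^TJv\big)^{-1/2}.
\]
The threshold on $n$ and the constant in $O(1/n)$ depend on $J_0$ and $v$.
\end{thm}

In this regime the best factor $\beta$ in a matrix bound $P\succeq\beta J^{-1}$ is therefore of order $1/\operatorname{cond}(J)$. Indeed (a) gives $P\succeq I_3/(400\|J\|)$. Conversely, if $v$ bisects two orthonormal eigenvectors for the extreme eigenvalues, then $v^TJ^{-1}v\ge\delta/2$, whereas (b) gives $v^TPv\le\sqrt2\,C/\|J\|$.

\subsection{Application to Wahba's problem}

The models above are built around the point $\Id$. Before turning to proofs, we show that the effect also occurs in an invariant model. Let
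\begin{equation}\label{eq:wahba}
X_k=R^Td_k+V_k ,
\end{equation}
where the $V_k$ are independent, with isotropic densities $f_k$ such that $\sqrt{f_k}\in H^1(\RR^3)$. By isotropy the location information of $V_k$ is $j_kI_3$, where $j_k=\frac43\int|\nabla\sqrt{f_k}|^2$. With $H_k=(d_k)_\times$ we get the constant matrix
\[
J=\sum_kj_kH_k^TH_k .
\]
For Gaussian noises $j_k=\sigma_k^{-2}$, and this is the formula of \cite{BB}.

\begin{prop}\label{prop:wahba}
For every $\varepsilon>0$ there is a model \eqref{eq:wahba}, with three measurements of $e_1$, three of $e_2$ and isotropic non-Gaussian noises, such that $\|J^{-1}\|\le\varepsilon$ and the following holds. For every $R_0$ there is an unbiased randomized estimator with
\[
\Tr P(R_0)\le\varepsilon,\qquad e_1^TP(R_0)e_1\le\varepsilon\;e_1^TJ^{-1}e_1 .
\]
\end{prop}

\subsection{Proof of the lower bounds}

As in the Chapman-Robbins bound \cite{CR} and its Hellinger form \cite{IH}, we compare distinct parameters and do not differentiate the bias. The parameters will be at distance of order at most $\delta$, much closer than the usual $\sqrt\delta$.

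Let $\gamma(x)$ be the rotation whose quaternion is proportional to $(1,x/2)$. Then $\gamma(x)=\exp(z)$, where $z=2\arctan(|x|/2)\,x/|x|$, so that $|z|\le|x|$ and $|x-z|\le|x|^3/12$.

\begin{lem}\label{lem:log}
Let $|x|\le3/4$ and $\xi=|\xi|u$, with $|u|=1$ and $|\xi|\le\pi$. There is a sign $s_x=\pm1$ such that
\[
\big|\log\big(\gamma(x)\exp\xi\big)-s_x\xi-x\big|\le3|x|\,(|\xi|+|x|).
\]
It is the sign of $2\cos(|\xi|/2)-\sin(|\xi|/2)\,u\cdot x$ when this number is nonzero, and $s_x=1$ if $|\xi|<\pi-|x|$.
\end{lem}

\begin{proof}
In the group of unit quaternions the logarithm is smooth for rotation angles below $2\pi$. Let $\zeta(t)$ be the logarithm of $\exp(tz)\exp(\xi)$ in that group, for $0\le t\le1$. Then $|\zeta(t)|\le|\xi|+|z|<4$, and $\zeta'=F((\zeta)_\times)z$ with $F(a)=a/(e^a-1)$. The matrix $F((\zeta)_\times)$ is normal, with eigenvalues $1$ and $y\cot y\pm iy$, where $y=|\zeta|/2$. As $0\le1-y\cot y\le y$ on $[0,2]$, we have
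\begin{equation}\label{eq:F}
\|F((\zeta)_\times)-I_3\|\le|\zeta| .
\end{equation}
Hence $\zeta=\zeta(1)$ satisfies $|\zeta-\xi-z|\le|z|(|\xi|+|z|)$.

The logarithm in $SO(3)$ is either $\zeta$, in which case we put $s_x=1$, or $\zeta^*=\zeta-2\pi\zeta/|\zeta|$, in which case we put $s_x=-1$. In the second case $\pi\le|\zeta|\le|\xi|+|z|$ and $|\zeta^*+\zeta|=2(|\zeta|-\pi)\le2|z|$. So
\[
|\zeta^*+\xi-z|\le4|z|+|z|(|\xi|+|z|)\le(1+4/\pi)\,|z|(|\xi|+|z|).
\]
Replacing $z$ by $x$ gives the estimate. Finally, the scalar part $\cos(|\zeta|/2)$ of the product quaternion is a positive multiple of the number in the statement.
\end{proof}

Write $p_x$ and $\E_x$ for the density and expectation at $\gamma(x)$, and let $\xi=\log\hat R^T$ and $g=v\cdot\xi$. Integrating along $t\mapsto\exp(tz)$ gives
\[
\|\sqrt{p_x}-\sqrt{p_0}\|_{L^2}\le h_x:=\tfrac12\sqrt{x^TJx}.
\]
In particular $\E_x|\xi|\le(\E_x|\xi|^2)^{1/2}\le\sqrt T+\pi h_x$. Unbiasedness at $\gamma(x)$ and Lemma \ref{lem:log} yield
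\begin{equation}\label{eq:basic}
\big|\E_x(s_xg)+v\cdot x\big|\le3|x|\big(\sqrt T+\pi h_x+|x|\big).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:lower}}

Put $\Lambda=\lambda\pi$, $w=2J^{-1}v/\Lambda$ and $g_\pm=\mp s_{\pm w}\,g$. Then $|w|\le2\delta/\Lambda<2\delta/3$ and $h_w^2=v^TJ^{-1}v/\Lambda^2$, so $\pi h_w\le\sqrt\delta$. For real $a,b$ and $y<\Lambda$, maximizing over $b$ shows that
\[
yb^2-\Lambda(b-a)^2\le\frac{\Lambda y}{\Lambda-y}\,a^2 .
\]
Take $y=g_\pm$, $a=\sqrt{p_0}$, $b=\sqrt{p_{\pm w}}$, integrate, and average over the two signs. With \eqref{eq:basic} this gives
\begin{equation}\label{eq:Phi}
v\cdot w-\Lambda h_w^2\le\E\Phi+3|w|\big(\sqrt T+2\sqrt\delta\big),\qquad
\Phi=\frac12\sum_\pm\frac{\Lambda g_\pm}{\Lambda-g_\pm}.
\end{equation}
If $|\xi|<\pi-|w|$, then $g_-=-g_+$ and $\Phi=\Lambda g^2/(\Lambda^2-g^2)$. Otherwise we use $\Phi\le\Lambda|g|/(\Lambda-|g|)$. In both cases
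\[
\Phi\le\frac{\Lambda|g|}{\Lambda-|g|}\cdot\frac{|\xi|}{\pi-|w|}\le\frac{\lambda c}{\lambda-c}\cdot\frac{|\xi|^2}{\pi-|w|}.
\]
The left side of \eqref{eq:Phi} equals $v^TJ^{-1}v/\Lambda$, and $\pi/(\pi-|w|)\le1+\delta$. Multiplying by $\Lambda$ proves \eqref{eq:master}.

For \eqref{eq:trace} we may assume $T\le\delta$, so that the last term of \eqref{eq:master} is at most $18\delta^{3/2}$. Taking $\lambda=2$ and $v$ with $v^TJ^{-1}v=\delta$ gives $\delta\le4(1+\delta)T+18\delta^{3/2}$. Next take $\lambda=3/2$ and average over $v$ on the sphere. For fixed $\xi\ne0$ the variable $c$ is uniform on $[0,1]$, and
\[
3\int_0^1\frac{\lambda^2c}{\lambda-c}\,dc=\frac{27}4\Big(\frac32\ln3-1\Big)<4.38 .
\]
Hence $\Tr J^{-1}\le4.38(1+\delta)T+54\sqrt\delta\,\Tr J^{-1}$. These two inequalities imply \eqref{eq:trace}. \qed

\subsubsection{Proof of Theorem \ref{thm:axis}(a)}

Put $q=1/(v^TJv)\le1$, $t=q/400$ and $\rho=t/\sqrt{q\|J\|}\le t$. We must show that $V=v^TPv$ is at least $\rho$, so we may assume $V\le q/400$.

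Let $|y|\le\rho$, and let $x$ be $y$ or $y+tv$. Then $|x|\le2t$ and $h_x\le t/\sqrt q$. Define $M(x)=\E(s_xg)$, the expectation being taken at $\Id$. Writing $p_x-p_0=2\sqrt{p_0}(\sqrt{p_x}-\sqrt{p_0})+(\sqrt{p_x}-\sqrt{p_0})^2$ gives
\[
|\E_x(s_xg)-M(x)|\le2\sqrt V\,h_x+\pi h_x^2\le t\Big(\frac1{10}+\frac\pi{400}\Big).
\]
The right side of \eqref{eq:basic} is at most $6t\big(\frac1{100}+\frac{\pi+2}{400}\big)$. Together these give $|M(x)+v\cdot x|\le t/4$, and therefore
\[
M(y)-M(y+tv)\ge t/2 .
\]
Now let $y$ be uniform in the ball of radius $\rho$. By Lemma \ref{lem:log}, $s_y\ne s_{y+tv}$ requires that $|\xi|\ge3$ and that $u\cdot y$ lie in an interval, determined by $\xi$, of length $t|u\cdot v|\le t|g|/3$. The density of $u\cdot y$ is at most $3/(4\rho)$. Hence
\[
\frac t2\le\E\Big(2|g|\cdot\frac{t|g|}{3}\cdot\frac3{4\rho}\Big)=\frac{tV}{2\rho},
\]
that is, $V\ge\rho$. \qed

\subsection{Links with the Cram\'er-Rao bounds on manifolds}\label{sec:links}

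A smooth example can be given exactly constant information. Indeed $J-J(R)$ is a smooth Riemannian metric on $SO(3)$. By Nash's theorem \cite{Nash}, every smooth metric on a compact manifold is induced by a smooth embedding $\Psi$ into a Euclidean space. Let us also observe $\Psi(R)$ in standard Gaussian noise, without changing the estimator. Then $J(R)\equiv J$.

Do this in Theorem \ref{thm:quarter}. Then $D\to I_3$ in \eqref{eq:icrb}, so \eqref{eq:icrb} fails by a factor tending to $4$. Restoring the dropped terms does not help, since the exact matrix $\E F((\xi)_\times)$ also tends to $I_3$ by \eqref{eq:F}. Untruncated bounds such as \cite[Theorem 1]{KC} thus need an additional hypothesis on $SO(3)$. It is not enough that half-turns have probability zero, that the density be smooth and positive, and that $P$ be small.

The theorem of \cite{BB} can also be read as allowing an additive remainder of order $\E|\xi|^3$. Our examples with constant information do not contradict that reading. They show that the remainder can be as large as the bound itself. If only the information at the true attitude is used, even that reading fails for any constant independent of the model. Section \ref{sec:quarter} gives unbiased estimators for which $P$ and $\E|\xi|^3$ tend to zero while $J(\Id)$ stays bounded. This is why $\mathcal C(J)$ also constrains the information at other attitudes.

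\section{Unbiased estimators below the bound}\label{sec:examples}

Our estimators return almost exactly $\Id$ most of the time, which creates a bias close to $x$ at $R=\gamma(x)$. Rare large errors cancel this bias. An error close to a half-turn changes sign as $R$ moves, so it cancels part of the bias without using any information.

\subsection{Reduction to a problem in $\RR^3$}

\begin{dfn}
A \emph{design} is a finite family of components $(u_k,G_k,m_k)$ such that
\begin{equation}\label{eq:design}
\sum_km_k(z)\,G_k(u_k\cdot z)\,u_k=z\qquad\text{for all }z\in\RR^3 .
\end{equation}
Each weight $m_k:\RR^3\to(0,\infty)$ is smooth with bounded gradient, and each component is of one of two kinds.
\begin{itemize}
\item \emph{Half-turn:} $|u_k|=1$; $G_k$ is smooth, nondecreasing and equal to $\pm1$ near $\pm\infty$; and $m_k(z)G_k'(u_k\cdot z)$ is bounded.
\item \emph{Quarter-turn:} $|u_k|=1/2$ and $G_k\equiv1$.
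\end{itemize}
The information and the covariance of the design are
\[
\mathcal I(z)=\sum_k\frac{\nabla m_k\nabla m_k^T}{m_k},\qquad\Sigma=\sum_km_k(0)\,u_ku_k^T .
\]
\end{dfn}

For $\beta>0$, replacing $m_k$ by $m_k(\beta\,\cdot)/\beta$ and $G_k$ by $G_k(\beta\,\cdot)$ gives a design with information $\beta\mathcal I(\beta z)$ and covariance $\Sigma/\beta$. We call this \emph{rescaling}.

\begin{lem}\label{lem:transfer}
Suppose a design satisfies $\mathcal I(z)\preceq\alpha J_0$ for all $z$, with $\alpha<1$. Then for all large $n$ there are smooth examples for $nJ_0$ with $nP_n(\Id)\to\Sigma$ and $\sup_R\Tr P_n(R)\to0$.
\end{lem}

\begin{proof}
Constants may depend on the design and on $J_0$. Let $r=n^{-1/3}$. We first work with $R=\gamma(x)$, $|x|\le2r$, and put $z=\pi nx$ and $\omega=(|x|^2+n^{-2})^{1/2}$. Gradients are taken in $x$.

\emph{Step 1: the components.} We define random rotations $S_k$ whose laws do not depend on $R$, and let $\mu_k(x)$ be the mean of $\log(RS_k^T)$. Let $S_0=\Id$, so that $\mu_0(x)=\log\gamma(x)$. For a quarter-turn let $S_k=\exp(\pi u_k)$. For a half-turn let $S_k^T$ have quaternion proportional to $(-y/2,-u_k)$, where $\pi ny$ has distribution function $(1+G_k)/2$. Thus $|y|\le C/n$.

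In the last case the quaternion of $RS_k^T$ is proportional to $(a,b)$, with $a=(u_k\cdot x-y)/2$ and $b=-u_k+O(|x|+|y|)$. Its logarithm is
\[
\Big(\pi\sgn a-2\arctan\frac a{|b|}\Big)\frac b{|b|}=\sgn(u_k\cdot x-y)\big(-\pi u_k+A(x,y)\big)+B(x,y),
\]
where $A$ and $B$ are smooth and vanish at the origin. Split the integral over $y$ at $u_k\cdot x$. This shows that $\mu_k$ is smooth and that
\begin{equation}\label{eq:mu}
\mu_k=-\pi G_k(u_k\cdot z)u_k+\rho_k,\qquad|\rho_k|\le C\omega,\qquad|\nabla\rho_k|\le C\big(1+n\omega\,G_k'(u_k\cdot z)\big).
\end{equation}
The same is clear for quarter-turns.

Now replace every $S_k$, including $S_0$, by $S_kN$, where $N$ is independent and has a smooth density supported within distance $1/n$ of $\Id$. This gives $S_k$ a smooth density, and replaces $\mu_k$ by an average of its right translates. For fixed $n$ we take the support so small that each $\mu_k$ changes by at most $n^{-2}$ in $C^1$. Then \eqref{eq:mu} still holds.

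\emph{Step 2: exact unbiasedness.} Give weight $1$ to $S_0$ and weight $w_k=m_k(z)/(\pi^2n)$ to $S_k$. By the definition of a design,
\[
w_k\le C\omega,\qquad|\nabla w_k|\le C,\qquad nw_kG_k'(u_k\cdot z)\le C .
\]
By \eqref{eq:design}, the residual bias is $b_0:=\mu_0+\sum w_k\mu_k=\mu_0-x+\sum w_k\rho_k$. Hence $|b_0|\le C\omega^2$ and $|\nabla b_0|\le C\omega$.

Add six quarter-turns with $u=\pm e_i/2$, smoothed in the same way. Their means $\mu_{i\pm}=\mp\pi e_i/2+O(\omega)$ have bounded gradients. Give weight $K\omega^2$ to $(i,-)$ and weight $K\omega^2+c_i(x)$ to $(i,+)$, where the $c_i$ solve
\[
\sum_ic_i\mu_{i+}=-b_0-K\omega^2\sum_i(\mu_{i+}+\mu_{i-}).
\]
The solution is smooth, with $|c_i|\le C(1+K\omega)\omega^2$ and $|\nabla c_i|\le C(1+K)\omega$. Fix $K$ large. For large $n$ we then have $|c_i|\le K\omega^2/2$. So the six new weights $w$ are positive and satisfy $|\nabla w|^2/w\le C$.

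Choose a component with probability proportional to its weight, and let $X$ be the corresponding rotation. The estimator $X$ is exactly unbiased for $|x|\le2r$. Revealing the chosen component can only increase the information, and the total weight is at least $1$. In the coordinates $x$ the information is therefore at most
\begin{equation}\label{eq:localinfo}
\sum_w\frac{\nabla w\nabla w^T}{w}\preceq n\mathcal I(z)+CI_3 .
\end{equation}
The change to the right-invariant frame is $I_3+O(r)$. The mean square error is $O(r)$ throughout. At $x=0$ the covariance is $\sum_k\pi^2w_k(0)u_ku_k^T+O(n^{-2})=\Sigma/n+O(n^{-2})$.

\emph{Step 3: extension to $SO(3)$.} Take a smooth $\phi:SO(3)\to[0,\pi/2]$ that is zero near $\Id$, equals $\pi/2$ outside $\gamma(\{|x|<r\})$, and has gradient $O(1/r)$. With probability $\cos^2\phi(R)$ draw $X$ as above. Otherwise let $X=N'R$, where the density of $N'$ is the square of a smooth radial bump of radius $r$. This second branch is unbiased, because the law of $N'$ is invariant under conjugation. Both this branch and the choice of branch carry information $O(r^{-2})$.

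Finally, with probability $n^{-2}$ replace $X$ by a Haar-distributed rotation, which is unbiased at every $R$. The density is now smooth and positive, the covariance estimates persist, and
\[
J(R)\preceq(1+Cr)\alpha nJ_0+Cn^{2/3}I_3\prec nJ_0
\]
for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quarter}}\label{sec:quarter}

On the real line define
\[
m_*(y)=\begin{cases}(1+|y|)^2/4,&|y|\le1,\\ |y|,&|y|\ge1,\end{cases}
\qquad G_*(y)=\frac y{m_*(y)} .
\]
Then $m_*(0)=1/4$, and $(m_*')^2/m_*\le1$ for $y\neq0$. The function $G_*$ is odd and $C^1$, and equals $\sgn y$ for $|y|\ge1$. Its derivative $4(1-|y|)_+/(1+|y|)^3$ is nonnegative and $16$-Lipschitz.

Let $G$ be the convolution of $G_*$ with a narrow even mollifier. Put
\[
H(y)=\frac{G(y)}y=\int_0^1G'(ty)\,dt,\qquad m=\frac1H .
\]
The function $m$ is smooth, even and positive, it equals $|y|$ for $|y|\ge2$, and $mG=y$. Moreover $|H'|\le8$ and $(m')^2/m=(H')^2/H^3$.

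Fix $\varepsilon>0$. As the mollifier narrows, $H\to1/m_*$ uniformly, and $1/m_*(0)=4$. Since $8^2=4^3$, we eventually have $(m')^2/m\le1+\varepsilon$ on a fixed neighborhood of $0$. Outside that neighborhood $m\to m_*$ in $C^1$. So we can arrange that $(m')^2/m\le1+\varepsilon$ everywhere and $|m(0)-1/4|\le\varepsilon$.

Write $J_0=\sum_ij_iu_iu_i^T$ with $u_i$ orthonormal, and put $\beta_i=j_i/(1+2\varepsilon)$. The three half-turns
\[
\big(u_i,\ G(\beta_i\,\cdot),\ m(\beta_i\,u_i\cdot z)/\beta_i\big)
\]
form a design with $\mathcal I\preceq\frac{1+\varepsilon}{1+2\varepsilon}J_0$ and $\Sigma=(1+2\varepsilon)m(0)J_0^{-1}$. Apply Lemma \ref{lem:transfer}, and let $\varepsilon$ tend to zero slowly with $n$. \qed

\medskip
As $m$ is even, $\mathcal I(0)=0$. For fixed $\varepsilon$, \eqref{eq:localinfo} then shows that $J(\Id)$ stays bounded, while $\E|\xi|^3\le\pi\Tr P\to0$. A fixed pair of Gaussian vector measurements can be added to make $J(\Id)$ uniformly invertible. This is the example announced in Section \ref{sec:links}.

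\subsection{Proof of Theorem \ref{thm:axis}(b)}

In this subsection $C$ denotes universal constants. Put $N=(z^TJ_0z)^{1/2}$ and $|b|_*=(b^TJ_0^{-1}b)^{1/2}$, so that $|b\cdot z|\le|b|_*N$ and $bb^T\preceq|b|_*^2J_0$. Let
\[
q=\frac1{v^TJ_0v},\qquad\sigma=\|J_0\|^{-1/2},\qquad\ell=\sigma\sqrt q .
\]
By rescaling and Lemma \ref{lem:transfer}, it suffices to find a design with $\mathcal I\preceq CJ_0$ and $v^T\Sigma v\le C\ell$. Fix a smooth, odd, nondecreasing function $\Gamma$ with $\Gamma(y)=y$ for $|y|\le1/2$ and $\Gamma(y)=1$ for $y\ge2$.

\emph{Step 1: a decomposition of $v\cdot z$.} Let $a=qJ_0v$, so that $a\cdot v=1$ and $|a|_*=\sqrt q$. Choose a unit vector $u$ with $t:=u\cdot v>0$ and $|u|_*\le2\sigma$. A top eigenvector of $J_0$ will do, after a small perturbation if it is orthogonal to $v$. The vector $u'=u-ta$ is orthogonal to $v$. Since $t\sqrt q\le|u|_*$, we have $|u'|_*\le4\sigma$. Define
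\[
r_1(z)=a\cdot z-\frac\ell t\Big[\Gamma\Big(\frac{u\cdot z}\ell\Big)-\Gamma\Big(\frac{u'\cdot z}\ell\Big)\Big]=(a\cdot z)\big(1-\chi(z)\big),
\]
where
\[
\chi(z)=\int_0^1\Gamma'\Big(\frac{(\theta u+(1-\theta)u')\cdot z}{\ell}\Big)d\theta .
\]
We have $\chi=1$ for $N\le\sqrt q/8$, and everywhere $|\chi|\le C$ and $|\nabla\chi|_*\le C/\sqrt q$. It follows that $|\nabla r_1|_*\le CN$.

The vector $d=v-a$ is also orthogonal to $v$. Put $r_2(z)=d\cdot z-|d|_*^2\,\Gamma(d\cdot z/|d|_*^2)$, or $r_2=0$ if $d=0$. This function vanishes for $N\le|d|_*/2$ and satisfies $|\nabla r_2|_*\le C|d|_*$. So $|\nabla r_2|_*\le CN$ as well. Dropping any terms that vanish identically, we have obtained
\begin{equation}\label{eq:decomp}
v\cdot z=\frac\ell t\,\Gamma\Big(\frac{u\cdot z}\ell\Big)+\sum_{i\le2}\alpha_i\Gamma(b_i\cdot z)+r_1(z)+r_2(z),\qquad\alpha_i\ne0,\quad0\ne b_i\perp v .
\end{equation}

\emph{Step 2: half-turns.} These have constant weights, so they carry no information. The component $(u,\Gamma(\cdot/\ell),\ell/t^2)$ contributes the first term of \eqref{eq:decomp} to the $v$-coordinate of \eqref{eq:design}. It contributes $\ell$ to $v^T\Sigma v$.

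For each $i$ put $b_i'=b_i+\varepsilon\sgn(\alpha_i)v$ and $u_i=b_i'/|b_i'|$, and use the component
\[
\big(u_i,\ \Gamma(|b_i'|\,\cdot),\ \alpha_i/(u_i\cdot v)\big).
\]
Its weight is positive. It contributes $\alpha_i\Gamma(b_i'\cdot z)$ to the $v$-coordinate, and $\alpha_i\,u_i\cdot v=O(\varepsilon)$ to $v^T\Sigma v$. Replacing $b_i$ by $b_i'$ changes the gradient of the corresponding term of \eqref{eq:decomp} by $O(\varepsilon(1+N))$. The constants in these two $O$'s depend on the choices above, but not on $\varepsilon$.

Let $Z=(N^2+\ell)^{1/2}$. For $\varepsilon$ small, the half-turns contribute at most $2\ell$ to $v^T\Sigma v$, and the part $r$ of $v\cdot z$ that remains to be produced satisfies $r(0)=0$ and $|\nabla r|_*\le CZ$. Also $r$ is a linear function minus multiples of $\Gamma$ composed with linear functions. So $|\nabla r|_*\le L$ for some finite $L>0$. Integrating along rays, we get
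\[
|\nabla r|_*\le C\min(Z,L),\qquad|r|\le CZ\min(Z,L).
\]

\emph{Step 3: quarter-turns.} The function $B=Z^2L/(Z+L)$ satisfies
\[
\tfrac12Z\min(Z,L)\le B\le Z^2,\qquad|\nabla B|_*\le2\min(Z,L).
\]
Choose a universal $K$ with $|r|\le KB/2$, and add the quarter-turns $\pm v/2$ with weights $KB\pm r$. They contribute $rv$ to \eqref{eq:design}, at most $CJ_0$ to $\mathcal I$, and $KB(0)/2\le C\ell$ to $v^T\Sigma v$.

The $v$-coordinate of \eqref{eq:design} now holds. For each vector $e$ of an orthonormal basis of $v^\perp$, the missing $e$-coordinate is a smooth function $r_e$ with bounded gradient. Choose $K_1$ with $|r_e|\le K_1Z$, and add the quarter-turns $\pm e/2$ with weights $K_2+K_1Z\pm r_e$. They do not change $v^T\Sigma v$, and their information is at most $J_0$ if $K_2$ is large enough. This completes the design. \qed

\subsection{Proof of Proposition \ref{prop:wahba}}

Replacing $X_k$ by $R_0X_k$ reduces the problem to $R_0=\Id$. Odd-numbered sensors measure $e_1$, which we think of as vertical, and even-numbered ones measure $e_2$. There are three small parameters $a,\eta,\sigma$, chosen in this order. Constants are universal, and $r=1/20$.

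\emph{Step 1: a heading estimate that is exact at $\Id$.} Suppose for now that $R=\exp(\theta e_1)$ with $|\theta|<r$. We adapt the classical rounding estimator for a uniform location family, see \cite{AT}. Let $V_2$ have density $c_\eta\,\psi\big((|V_2|-\frac1{10})/\eta\big)^2$, where $\psi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. This is a uniform law on a ball with a smoothed edge, and $j_2$ is of order $1/\eta$.

Use cylindrical coordinates $(\varrho,\alpha,h)$ about $e_1$ in which $R^Te_2=(1,\theta,0)$, and let $\Delta=\{(\varrho-1)^2+h^2\le r^2\}$. The squared distance to $R^Te_2$ is $(\varrho-1)^2+h^2+4\varrho\sin^2\frac{\alpha-\theta}2$. So for $(\varrho,h)\in\Delta$ the density of $X_2$ is an even function of $\alpha-\theta$, bounded by $c_\eta$. It vanishes for $|\alpha-\theta|\ge w$ and equals $c_\eta$ for $|\alpha-\theta|\le w-C\eta$, where $w=w(\varrho,h)\in[r,4r]$. Put
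\[
\kappa=c_\eta\int_\Delta\varrho\,d\varrho\,dh\ge1 .
\]
Let $\hat\theta=\pm1/\kappa$ if $X_2$ satisfies $(\varrho,h)\in\Delta$ and $w<\pm\alpha<\pi/2$, and let $\hat\theta=0$ otherwise. At $\theta=0$ we have $\hat\theta=0$ almost surely. The mean $g(\theta)$ of $\hat\theta$ is smooth and odd. Its derivative is $1/\kappa$ times the integral of the density over the faces $\alpha=\pm w$, with respect to $\varrho\,d\varrho\,dh$. At most one face contributes, and therefore
\[
0\le g'\le1,\qquad g'(0)=0,\qquad g'(\theta)=1\quad\text{for }C\eta\le|\theta|<r .
\]
The estimate $\exp(\hat\theta e_1)$ has bias $(\theta-g(\theta))e_1$.

\emph{Step 2: cancelling the bias by an upside-down estimate.} Let $u$ be uniform on the unit circle of $e_1^\perp$, and let $Y\in(-r,r)$ be independent of $u$. Let $Q^T$ have quaternion
\[
\big(-a\sin(Y/2),\ -a\cos(Y/2)\,e_1+\sqrt{1-a^2}\,u\big).
\]
Left multiplication by $\exp(\theta e_1)$ replaces $Y$ by $Y-\theta$ and rotates $u$. So the horizontal part of $\log(RQ^T)$ has mean zero, and its $e_1$-coordinate is $-S(\theta-Y)$. Here $S$ is odd and, for $0<y\le2r$,
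\[
S(y)=2a\cos(y/2)\,\frac{\vartheta}{\sin\vartheta},\qquad\vartheta=\arccos\big(a\sin(y/2)\big).
\]
This function decreases from $S(0^+)=\pi a$ to $S(2r)\ge\pi a/2$. In the sense of distributions on $(-2r,2r)$ we thus have $S'=2\pi a(\delta_0-k)$, where $\delta_0$ is the Dirac mass. The function $k$ is even, nonnegative and smooth on $[0,2r]$, and $\int k\le1/2$.

Consider the equation
\[
\nu-k*\nu=\frac{1-g'}{2\pi a}\quad\text{on }(-r,r),\qquad\nu=0\text{ elsewhere}.
\]
Its Neumann series converges in $L^1$ and in $L^\infty$. The solution is even and nonnegative, with mass $0<M\le C\eta/a$. It is smooth on $(-r,r)$: it is continuous, and splitting the integral $k*\nu(\theta)$ at $\theta$ shows that $k*\nu$ has one more derivative than $\nu$. The odd functions $S*\nu$ and $\theta-g(\theta)$ have the same derivative on $(-r,r)$, so they are equal there.

Give $Y$ the density $\nu/M$. Let the estimator $A$ return $Q$ with probability $M/(1+M)$, and $\exp(\hat\theta e_1)$ otherwise. Its bias $B(R)$ vanishes at $R=\exp(\theta e_1)$ for $|\theta|<r$. At $\Id$ it satisfies
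\begin{equation}\label{eq:cost}
e_1^TPe_1\le\pi^2a^2M\le Ca\eta,\qquad\Tr P\le\pi^2M\le C\eta/a .
\end{equation}

The function $B$ is smooth on a neighborhood in $SO(3)$ of the arc $|\theta|\le r/2$. This is clear for the branch $\exp(\hat\theta e_1)$. For the other branch, on the arc the scalar part of the quaternion of $RQ^T$ is $a\sin\frac{\theta-Y}2$. As a function of $Y\in[-r,r]$ it has a single zero, which is simple and interior. Near the arc this remains true, and the zero depends smoothly on $(R,u)$. Splitting the integral over $Y$ at that zero proves the claim.

\emph{Step 3: unknown tilt.} Let the density of $V_1$ be the square of a smooth radial bump, scaled to radius $\sigma$. For $X$ near $e_1$ let $W(X)$ be the smallest rotation taking $X/|X|$ to $e_1$, and elsewhere let $W=\Id$. For $R$ near $\Id$ the rotation $RW(R^Te_1)^T$ fixes $e_1$, so it equals $\exp(\theta(R)e_1)$. Fix closed balls $U\subsetneq U'$ about $\Id$, with small universal radii, such that $|\theta(R)|\le r/2$ on $U'$.

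Apply $A$ to $W(X_1)X_2$, and multiply the output on the right by $W(X_1)$. By the isotropy of $V_2$, the bias of this estimator is the mean over $V_1$ of
\[
B\big(R\,W(R^Te_1+V_1)^T\big).
\]
This expression is smooth in $(R,V_1)$ near $U'\times\{0\}$ and vanishes for $V_1=0$. So the bias $b$ tends to zero in $C^8(U')$ as $\sigma\to0$. The second moments of $A$ are continuous in $R$, because $\xi\xi^T$ is a continuous function of the error rotation, even at half-turns. Hence \eqref{eq:cost} persists for small $\sigma$.

\emph{Step 4: removing the remaining bias on $U$.} Let $V_3$ and $V_4$ have density $e^{-|V|}/(8\pi)$, whose Fourier transform is $(1+|\omega|^2)^{-2}$. For $\Phi\in C_c^\infty(\RR^3\times\RR^3)$, apply $(1-\nabla^2)^2$ in each of the two variables and evaluate at $(X_3,X_4)$. The resulting statistic has mean $\Phi(R^Te_1,R^Te_2)$. The map $R\mapsto(R^Te_1,R^Te_2)$ is an embedding. Using a fixed cutoff and a tubular neighborhood, we see that each smooth $\varphi$ on $U'$ has an estimator $\hat\varphi(X_3,X_4)$ that is unbiased on $U$ and satisfies $|\hat\varphi|\le C\|\varphi\|_{C^8(U')}$.

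For $O\in SO(3)$ define $f(O)$ by $(f(O))_\times=(O-O^T)/2$. Its coordinates $f_i$ are smooth, bounded by $1$ and of Haar mean zero. The convolutions $\mu_i(R)=\int\log(RO^T)f_i(O)\,dO$ are smooth, and $\mu_i(\Id)$ is a negative multiple of $e_i$. We take the radius of $U'$ small enough for them to be linearly independent on $U'$, and write
\[
-\eta^{-2}(1-\eta^2)\,b=\sum_i\varphi_i\mu_i .
\]
For small $\sigma$, the function $1+\sum_i\hat\varphi_if_i$ is a probability density with respect to Haar measure. On $U$, a rotation drawn from it has bias $\sum_i\varphi_i\mu_i$. Return this rotation with probability $\eta^2$, and the estimate of Step 3 otherwise. The bias now vanishes on $U$, and the second moments have increased by at most $\pi^2\eta^2$.

\emph{Step 5: unbiasedness everywhere.} Let the densities of $V_5$ and $V_6$ be squares of smooth radial bumps of a small universal radius $r'$. Use the estimator of Step 4 if $|X_5-e_1|\le r'$ and $|X_6-e_2|\le r'$, and a Haar-distributed rotation otherwise. The first event is independent of $X_1,\dots,X_4$. It has probability one at $\Id$ and probability zero outside $U$. The final estimator is therefore unbiased at every $R$.

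Let $j=j_2+j_4+j_6$, which is of order $1/\eta$, and $j'=j_1+j_3+j_5$, which exceeds $j$ for small $\sigma$. Then $J=\operatorname{diag}(j,j',j+j')$, and $\|J^{-1}\|=e_1^TJ^{-1}e_1$ is of order $\eta$. On the other hand $e_1^TPe_1\le C(a+\eta)\eta$ and $\Tr P\le C\eta/a$. It remains to take $a$, then $\eta$, then $\sigma$ small enough. \qed

\section{Links with dynamic attitude filtering and the IEKF}\label{sec:filter}

The filtering problem of \cite{BB} is
\[
\frac d{dt}R_t=R_t(\omega(t))_\times,\qquad Y_k^i=R_{t_k}^Td_k^i+V_k^i,\quad i=0,1,
\]
with known angular velocity. Let the noises be as in \eqref{eq:wahba}, with informations $j_k^i$. We have $R_{t_n}=R_{t_k}A_{k,n}$ for a known rotation $A_{k,n}$. By isotropy the vectors $A_{k,n}^TY_k^i$ follow the model \eqref{eq:wahba} with parameter $R_{t_n}$, so that
\[
J_n=\sum_{k\le n}\sum_{i}j_k^i\,(H_k^i)^TH_k^i .
\]
By \cite[Proposition 4]{BB}, the IEKF initialized as there and tuned with the noise variances $1/j_k^i$ returns the matrix $J_n^{-1}$.

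The bounds \eqref{eq:trace} and Theorem \ref{thm:axis}(a) can thus be computed online from the output of the filter. Under their smallness hypotheses they hold for all such noises and all unbiased estimators, with no term neglected.

The output itself need not be a lower bound. Take $d_k^0=e_1$, $d_k^1=e_2$, and the noises of Proposition \ref{prop:wahba} at times $t_1,t_2,t_3$. At any prescribed value of $R_{t_3}$, some unbiased estimator then has mean square error at most $\varepsilon$, and heading variance at most $\varepsilon$ times the one reported by the filter.

\section{Conclusion}

For general models on $SO(3)$, the cut locus can change the Cram\'er-Rao bound at leading order, even when the curvature terms are negligible. When the information is everywhere at most $J$ and $J^{-1}\to0$, the best lower bound for the mean square error of an unbiased estimator by $\|J^{-1}\|$ has constant $1/4$. For small errors and $J$ growing with a fixed shape, the best bound for the variance about an axis $v$ is of order $(\|J\|\,v^TJv)^{-1/2}$.

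Our estimators gain at one prescribed attitude and rely on rare large errors. They delimit what can be proved from the Fisher information, and are not proposed as practical filters. None of them concerns Wahba's problem with Gaussian noise. Two constants remain to be determined: the one in Theorem \ref{thm:axis}, and the largest asymptotic ratio $\Tr J^{-1}/\Tr P$, which we have placed between $4$ and $4.38$.

\end{document}
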